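# The Price of Hedging: Identifying the Mean–Variance Frontier with Fixed Budget and Fixed Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster chooses a portfolio of $K$ assets in each round and observes only that portfolio's return. We determine, up to constant factors, the minimax number of rounds needed to identify the mean–variance Pareto set, that is, the Markowitz efficient frontier. Suppose that the unknown covariance matrix is at least the identity and that its $j$-th largest eigenvalue is at most $\lambda_j$. At relative accuracy $\epsilon$ and confidence $1-\delta$, the answer is

$$\frac{K(K+L)}{\epsilon^2}+\sum_{j=1}^K j\left[K\log\Big(1+\frac{\lambda_j}{j\epsilon^2}\Big)+L\min\Big(1,\frac{\lambda_j}{j\epsilon^2}\Big)\right],\qquad L=\log\frac1\delta .$$

This holds for every profile $e^K\ge\lambda_1\ge\dots\ge\lambda_K\ge2$, in both the fixed-budget and the fixed-confidence setting. The first term is the cost of learning the means. The sum is the cost of not knowing the risk. It can be of order $K^3\log\lambda_1$, although the frontier has only $O(K)$ parameters. A single algorithm attains the bound under a sixth-moment condition, and the lower bound holds for all adaptive algorithms with Gaussian returns.

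**Keywords:** Stochastic bandits; Pareto set identification; Efficient frontier; Minimax sample complexity

## 1 Introduction

Pure exploration in stochastic bandits is usually studied in two settings. With fixed confidence, the error probability is prescribed and the number of samples is minimized. With fixed budget, the roles are exchanged. Gabillon et al. (2012) treated both with one sampling strategy, and Balagopalan et al. (2026) gave a general conversion of fixed-confidence algorithms into fixed-budget ones that loses logarithmic factors.

Risk aversion entered bandit theory through the mean–variance criterion (Sani et al., 2012). Problems with several objectives are addressed by Pareto set identification (Auer et al., 2016; Kone et al., 2024). Nonaga et al. (2025) joined these two lines. Their algorithm, RAMGapE, identifies the mean–risk Pareto set of $K$ separate arms in either setting. What distinguishes their problem is that both objectives come from one scalar reward. They name portfolio optimization as an application and sharper sample complexity bounds as a goal.

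For portfolios this coupling becomes the central difficulty. The risk of a portfolio is also the noise level at which its mean is observed. Low-risk portfolios are built by letting correlated assets hedge one another, so accurate observations become available only as the correlations are learned. On the other hand, the frontier of Markowitz (1952) is spanned by just two funds (Merton, 1972). It is therefore unclear how much of the covariance matrix must be learned.

Several works are related to this question. Du et al. (2021) proved an $\tilde O(n^{2/3})$ regret bound for one fixed mean–variance trade-off under this type of feedback. Weltz et al. (2023) studied best arm identification on a finite set $\mathcal X\subset\mathbb R^K$ when the variance is an unknown quadratic form. They pay $\kappa^2K^2\log(|\mathcal X|/\delta)$ samples to learn the variances, where $\kappa$ is the ratio of the extreme variances. Their lower bound assumes known variances, and they ask for one that does not. Azizyan et al. (2018) analyzed estimation of a whole covariance matrix from random projections. Rajaraman and Han (2026) showed that a hidden linear map makes bandit convex optimization harder than linear bandits.

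To our knowledge, the sample complexity of identifying the frontier has not been determined. We determine it as follows.

1. **A matching bound for every spectral profile.** The upper and lower bounds agree up to constants jointly in $K,\epsilon,\delta$ and $\lambda_1,\dots,\lambda_K$. They also give the order of the optimal fixed-budget error exponent.
2. **A limit on the speed of hedging.** Lemma 13 bounds the precision that any adaptive strategy can accumulate. The hidden linear map and its posterior Fisher matrix follow Rajaraman and Han, who bound the trace of that matrix under noise of fixed variance. Here the noise shrinks as the forecaster learns, so information can grow geometrically. We control it at all scales with a weighted sum of log-determinants and two inequalities of Hardy type.
3. **An algorithm that hedges only partially.** Hedged Efficient Frontier Exploration (HEFE) learns the covariance down to an explicit level. It then finds the two funds by stochastic gradient descent.

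## 2 Problem Setting

The asset returns $X_1,X_2,\ldots\in\mathbb R^K$ are i.i.d. with unknown mean $\mu$ and unknown covariance $\Sigma$. An arm is a portfolio in $\mathcal W=\{w\in\mathbb R^K:\mathbf 1^\top w=1\}$, so short sales are allowed. In round $t$ the forecaster pulls $w_t\in\mathcal W$ and observes only $w_t^\top X_t$. For $v\in\mathbb R^K$ write $\mu(v)=\mu^\top v$ and $\sigma(v)=(v^\top\Sigma v)^{1/2}$.

Fix a known profile $e^K\ge\lambda_1\ge\dots\ge\lambda_K\ge2$ and a number $q\ge2$. The class $\mathcal M$ consists of all laws such that

$$\Sigma\succeq I,\qquad \lambda_j(\Sigma)\le\lambda_j\ \ (1\le j\le K),\qquad \|v^\top(X_1-\mu)\|_{L^6}\le q\,\sigma(v)\ \ (v\in\mathbb R^K).$$

Here $\lambda_j(\Sigma)$ is the $j$-th largest eigenvalue. The mean is unrestricted, and Gaussian laws satisfy the moment condition.

Diversification can reduce risk by orders of magnitude, so we measure errors relative to the risk of the portfolio concerned.

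**Definition 1 ($\epsilon$-Pareto set).** A set $D\subseteq\mathcal W$ is $\epsilon$-Pareto if both of the following hold.

- **(P1)** No $w\in D$ and $v\in\mathcal W$ satisfy both $\mu(v)>\mu(w)+\epsilon\sigma(w)$ and $\sigma(v)<(1-\epsilon)\sigma(w)$.
- **(P2)** For every $v\in\mathcal W$, some $w\in D$ has $\mu(w)\ge\mu(v)-\epsilon\sigma(v)$ and $\sigma(w)\le(1+\epsilon)\sigma(v)$.

Nonaga et al. use the risk $\sigma^2-\rho\mu$ with $\rho\ge0$. We take $\rho=0$, whose Pareto set contains those for all other $\rho$.

**Fixed budget.** The forecaster makes at most $n$ pulls and returns a set. Let $\delta^*(n)$ be the infimum, over forecasters, of the worst-case probability over $\mathcal M$ that this set is not $\epsilon$-Pareto.

**Fixed confidence.** The forecaster stops at a time $\tilde n$ of its choice and must err with probability at most $\delta$ throughout $\mathcal M$. Let $n^*(\delta)$ be the infimum of $\sup_{\mathcal M}\mathbb E[\tilde n]$ over such forecasters.

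The two hardness parameters are

$$H_1=\frac K{\epsilon^2}+\sum_{j=1}^K j\log(1+R_j),\qquad H_2=\frac K{\epsilon^2}+\sum_{j=1}^K j\min(1,R_j),\qquad\text{where } R_j=\frac{\lambda_j}{j\epsilon^2}.$$

Note that $H_2\le2H_1$. Throughout, $0<\epsilon\le1/10$, $0<\delta\le1/8$, $L=\log(1/\delta)$, and $K\ge K_0$ for a universal constant $K_0$. The positive constants $c,C$, and those implicit in $\asymp$, depend at most on $q$ and may change between occurrences. Matrix norms are operator norms.

## 3 Hedged Efficient Frontier Exploration Algorithm

Any $v$ with $\mathbf 1^\top v\ne0$ can be queried by pulling $v/\mathbf 1^\top v$ and rescaling the reward. All our queries have this property almost surely. Two queries of $v$, with outcomes $Y$ and $Y'$, give the variance sample $Z(v)=(Y-Y')^2/2$.

The algorithm balances two costs. Put

$$m(\theta)=\sum_{j=1}^K\min(1,\lambda_j/\theta).$$

Suppose that a change of coordinates has capped all variances at about $\theta$. Halving the cap costs about $Km(\theta)^2$ pulls, while finishing at once costs about $K\theta m(\theta)/\epsilon^2$ pulls. HEFE therefore stops hedging at the unique solution $\theta_*$ of

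$$\theta_*=\max\{1,\epsilon^2m(\theta_*)\}.$$

Write $m_*=m(\theta_*)$. Let $J\ge0$ be the least integer with $2^J\theta_*\ge2\lambda_1$, and put $\theta_i=\max(2^{J-i},1)\theta_*$. Then $J\le2K$. Call a matrix $M\succ0$ *valid at level $\theta$* if

$$\tfrac12M\preceq\Sigma+\theta I\preceq\tfrac32M .$$

In particular, $\theta_0I$ is valid at level $\theta_0$.

**Algorithm 1: Refine$(M,\theta,\theta')$.** Let $S=M^{-1/2}\Sigma M^{-1/2}$. Each of the two estimates below has failure probability at most $e^{-2K}/2$.

1. Estimate a number $s\in[\operatorname{tr}S,2\operatorname{tr}S]$. Reject if $s>3m(\theta)$.
2. Using the trace bound $3m(\theta)$, compute $\hat S$ with $\|\hat S-S\|\le1/24$ (Lemma 8).
3. Put $M'=M^{1/2}\hat SM^{1/2}+\theta'I$. Reject if $\|\hat S+\theta M^{-1}-I\|>2/3$ or $M'\not\succ0$. Otherwise return $M'$.

**Algorithm 2: HEFE$(\epsilon,\delta)$.** Put $\ell=\lceil\log(4/\delta)/K\rceil$ and $\alpha=\epsilon/3$.

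1. Start a stack with $M_0=\theta_0I$. While its top entry $M_i$ has $i<J+2\ell$, call Refine$(M_i,\theta_i,\theta_{i+1})$. If a matrix is returned, push it. On rejection, pop $M_i$ unless $i=0$. Give up at rejection number $\ell+1$.
2. Among $M_J,\dots,M_{J+2\ell}$, choose $M$ such that $M_i/3\preceq M\preceq3M_i$ for at least $\ell+1$ of these indices. If Step 1 gave up or no such matrix exists, take $M=I$. Put $A=\sqrt{12\theta_*}\,M^{-1/2}$.
3. Using the coordinates given by $A$, compute $\hat\mu$ with $|(\hat\mu-\mu)^\top v|\le\alpha\sigma(v)$ for all $v$ (Lemma 11).
4. Find $\hat w$ and $\hat z$ that minimize $\sigma^2$ within a factor $1+\alpha$ over $\mathcal W$ and over $\{z:\mathbf 1^\top z=0,\ \hat\mu^\top z=1\}$, respectively (Lemma 12). If the second set is empty, put $\hat z=0$.
5. Return $\hat D=\{\hat w+s\hat z:s\ge0\}$.

Chains of ridge approximations appear in Li et al. (2013), and recursive preconditioning of covariances in Kamath et al. (2019). The backtracking follows Feige et al. (1994). Step 2 is the selection rule of Nemirovski and Yudin (1983). Step 4 uses one-point gradient estimates, as in Flaxman et al. (2005).

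### Theoretical Guarantees

**Theorem 2 (Fixed budget).** If $n\le cKH_1$, then $\delta^*(n)\ge1/8$. If $n\ge CKH_1$, then

$$\exp(-Cn/H_2)\le\delta^*(n)\le\exp(-cn/H_2),$$

and HEFE attains the upper bound.

**Theorem 3 (Fixed confidence).**

$$c\,(KH_1+H_2L)\le n^*(\delta)\le C\,(KH_1+H_2L).$$

HEFE attains the upper bound with a deterministic limit on its number of pulls. The lower bound holds already for the Gaussian members of $\mathcal M$.

**Corollary 4.**

(a) A forecaster whose $n$ pulls do not depend on the rewards, and whose error is at most $1/8$ throughout $\mathcal M$, needs $n\ge cK\epsilon^{-2}\sum_{j\ge3}\lambda_j$.

(b) Suppose that $\lambda_j=\kappa\ge K^3$ for all $j$. If $\mathcal W$ is replaced by the long-only simplex, both for the pulls and in Definition 1, then $n^*(\delta)\ge cK^3\log\kappa$.

The proofs are in Appendix B.

## 4 Examples

If $\Sigma$ were known, whitening followed by mean estimation would solve the problem with $O(K(K+L)/\epsilon^2)$ pulls. The examples compare Theorem 3 with this benchmark.

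**Example 1 (Condition number $\kappa$).** Let all $\lambda_j$ equal $\kappa$, and put $R=\kappa/(K\epsilon^2)$. Then

$$n^*(\delta)\asymp\frac{K(K+L)}{\epsilon^2}+K^3\log(1+R)+K^2L\min(1,R).$$

For $R\le1$ this is of order $\kappa$ times the benchmark. For $R>1$ the dependence on $\kappa$ becomes logarithmic. Non-adaptive designs such as Round-Robin remain at least linear in $\kappa$, by Corollary 4(a).

**Example 2 (Factor models).** Let $\lambda_j=K$ for $j\le r$ and $\lambda_j=2$ otherwise, as in a market with $r\ge1$ pervasive factors. For fixed $\epsilon$ and $\delta$,

$$n^*(\delta)\asymp K^2+Kr^2\log(1+K/r).$$

Thus unknown risk costs only a constant factor exactly when $r=O(\sqrt{K/\log K})$.

## 5 Conclusion

Identifying the efficient frontier from portfolio returns alone has the same minimax complexity, up to constants, with fixed budget and with fixed confidence. The formula has a simple reading. Each halving of the $j$-th risk factor costs about $Kj$ pulls, and halving is worthwhile until the factor's variance reaches about $j\epsilon^2$.

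The guarantees are minimax over a class with a known spectral profile, and HEFE explores with short sales and unrestricted leverage. Matching upper bounds for long-only exploration, adaptation to an unknown profile, and tail risk measures such as CVaR are left for future work.

## Appendix A. Geometric Interpretation of $\epsilon$-Pareto Sets

The first lemma shows that two approximate funds suffice. The second shows that any $\epsilon$-Pareto set reveals the direction of the whitened mean.

**Lemma 5.** If Steps 3 and 4 of HEFE meet their stated accuracies, then $\hat D$ is $\epsilon$-Pareto.

*Proof.* Suppose first that $\hat\mu^\top w$ is not constant on $\mathcal W$. Let $w^\circ,z^\circ$ be the exact minimizers in Step 4, and put $\sigma_0=\sigma(w^\circ)$ and $\sigma_1=\sigma(z^\circ)$. Let $\mathcal N=\{z:\mathbf 1^\top z=\hat\mu^\top z=0\}$. By first-order optimality, $w^\circ$, $z^\circ$ and $\mathcal N$ are mutually orthogonal for the inner product defined by $\Sigma$.

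Every portfolio can be written as $w=w^\circ+a(w)z^\circ+r$, where $a(w)=\hat\mu^\top(w-w^\circ)$ and $r\in\mathcal N$. Then

$$\sigma^2(w)=\varphi(a(w))+\sigma^2(r),\qquad \varphi(a)=\sigma_0^2+a^2\sigma_1^2 .$$

Write $\hat w=w^\circ+a_0z^\circ+r_0$ and $\hat z=z^\circ+r_1$. Step 4 gives $a_0^2\sigma_1^2+\sigma^2(r_0)\le\alpha\sigma_0^2$ and $\sigma^2(r_1)\le\alpha\sigma_1^2$.

The point of $\hat D$ with coordinate $a\ge a_0$ has residual $r_0+(a-a_0)r_1$. The risk of this residual is at most $\sqrt\alpha(2\sigma_0+|a|\sigma_1)\le\sqrt{5\alpha\varphi(a)}$. Also, $\varphi$ is convex and $\varphi(a_0)\le(1+\alpha)\sigma_0^2$. Hence, for $w\in\hat D$ and $v\in\mathcal W$,

$$a(w)\le\max\{a(v),a_0\}\ \Longrightarrow\ \sigma^2(w)\le(1+5\alpha)(1+\alpha)\sigma^2(v)\le(1+\epsilon)^2\sigma^2(v).\tag{1}$$

If $\hat\mu^\top w$ is constant on $\mathcal W$, then (1) holds directly with $a\equiv a_0=0$.

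For (P2), choose $w\in\hat D$ with $a(w)=\max\{a(v),a_0\}$. Then (1) applies, and

$$\mu(w)\ge\mu(v)-\alpha\sigma(v)-\alpha\sigma(w)\ge\mu(v)-\epsilon\sigma(v).$$

A pair violating (P1) would satisfy $a(v)-a(w)>(\epsilon-2\alpha)\sigma(w)>0$. Then (1) gives $\sigma(w)\le(1+\epsilon)\sigma(v)<\sigma(w)$, a contradiction. ∎

**Lemma 6.** Suppose that, in some affine coordinates $h\in\mathbb R^{K-1}$ on $\mathcal W$, the variance is $1+\|h\|^2$ and the mean is $\vartheta^\top h$, where $\|\vartheta\|\ge5\epsilon$. Then every $\epsilon$-Pareto set contains a portfolio $w$ with $2\le\sigma(w)\le4$. Every such portfolio in the set satisfies $\vartheta^\top h_w\ge\|\vartheta\|\sigma(w)/2$.

*Proof.* Apply (P2) to $h=3\vartheta/\|\vartheta\|$. This gives $w$ with $\sigma(w)\le1.1\sqrt{10}<4$ and $\vartheta^\top h_w\ge3\|\vartheta\|-\sqrt{10}\,\epsilon\ge2\|\vartheta\|$. Hence $\sigma(w)\ge\|h_w\|\ge2$.

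For the second claim, let $v$ have coordinates $0.7\sigma(w)\vartheta/\|\vartheta\|$. Then $\sigma^2(v)\le0.74\sigma^2(w)<(1-\epsilon)^2\sigma^2(w)$. So (P1) gives $\vartheta^\top h_w\ge(0.7\|\vartheta\|-\epsilon)\sigma(w)\ge\|\vartheta\|\sigma(w)/2$. ∎

## Appendix B. Theoretical Analysis

### B.1 Concentration of the Estimates

For a known invertible matrix $A$, put $S=A^\top\Sigma A$ and $Z_S(v)=Z(Av)$. This variable is nonnegative, has mean $v^\top Sv$, and has $L^3$ norm at most $2q^2v^\top Sv$.

We use three standard facts.

- A standard normal variable $g$ has $\|g\|_{L^p}\le\sqrt{p-1}$ for $p\ge2$. Hence $\|g^2-1\|_{L^p}\le2p$, and $\|u^\top Su\|_{L^6}\le11\operatorname{tr}S$ for $u\sim N(0,I)$.
- The norm of a vector is at most twice its largest inner product with a fixed net of at most $5^K$ unit vectors. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on a fixed net of at most $9^K$ unit vectors.
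- If a nonnegative variable has $L^2$ norm at most $C$ times its mean, a rescaled median of means of $C\log(2/\beta)$ samples lies between the mean and twice the mean with probability at least $1-\beta$.

The last fact, applied to $Z_S(u)$ with $u\sim N(0,I)$, implements Step 1 of Refine with $CK$ pulls.

**Lemma 7.** Let $(\xi_t,u_t)_{t\le N}$ be adapted to $(\mathcal G_t)$, where $\xi_t\ge0$ and $u_t\sim N(0,I)$ is independent of $\mathcal G_{t-1}$. Put $\zeta_t=\mathbb E[\xi_t^3\mid\mathcal G_{t-1},u_t]^{1/3}$, and assume $\mathbb E[\zeta_t^6\mid\mathcal G_{t-1}]\le h^6$. Let $\phi_t$ be a fixed function of $u_t$ with $\|\phi_t\|_{L^p}\le pa_t$ for all $p\ge2$. For $\tau,x>0$, with probability at least $1-2e^{-x}$,

$$\Big|\sum_t\big(\min(\xi_t,\tau)\phi_t-\mathbb E[\xi_t\phi_t\mid\mathcal G_{t-1}]\big)\Big|\le C\Big(h\sqrt{x\textstyle\sum_ta_t^2}+\tau x\max_ta_t+\frac{h^3}{\tau^2}\sum_ta_t\Big).$$

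*Proof.* Condition on $\mathcal G_{t-1}$ and put $W_t=\min(\xi_t,\tau)\phi_t$. Clipping changes the mean by at most $\tau^{-2}\mathbb E[\zeta_t^3|\phi_t|]\le2h^3a_t/\tau^2$. For integers $p\ge2$, Cauchy–Schwarz gives

$$\mathbb E|W_t|^p\le\tau^{p-2}\mathbb E[\zeta_t^2|\phi_t|^p]\le\tau^{p-2}h^2(2pa_t)^p\le p!\,\tau^{p-2}h^2(2ea_t)^p.$$

Expanding the exponential gives $\mathbb Ee^{s(W_t-\mathbb EW_t)}\le\exp(8e^2s^2h^2a_t^2)$ for $|s|\le1/(4e\tau\max_ta_t)$. Iterate over $t$ and apply Chernoff's bound. ∎

**Lemma 8.** Given a bound $T_0\ge\operatorname{tr}S$, one can compute a symmetric matrix $\hat S$ from $CK(1+T_0^2)$ pulls such that $\|\hat S-S\|\le1/24$ with probability at least $1-e^{-2K}/2$.

*Proof.* Put $h=22q^2T_0$ and $x=5K$. For $N\ge x$, let $\tau=h\sqrt{N/x}$ and

$$\hat S=\frac1{2N}\sum_{t=1}^N\min(Z_S(u_t),\tau)(u_tu_t^\top-I).$$

We have $\mathbb E[(u^\top Su)(uu^\top-I)]=2S$. For each $v$ in the net, apply Lemma 7 with $\phi_t=((v^\top u_t)^2-1)/(2N)$ and $a_t=1/N$. This gives $\|\hat S-S\|\le Ch\sqrt{x/N}$, except with probability $2\cdot9^Ke^{-5K}\le e^{-2K}/2$. Take $N=\lceil CK(1+T_0^2)\rceil$. ∎

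### B.2 Analysis of the Hedging Stage

**Lemma 9.** We have $\theta_*\le m_*$ and

$$m_*^2\le\frac{\theta_*m_*}{\epsilon^2}\le4H_2,\qquad \sum_{i\ge0}m(2^i\theta_*)^2\le CH_1.$$

*Proof.* The indices $j\le m(\theta)/2$ contribute at most half of $m(\theta)$. Therefore

$$m(\theta)^2\le2\sum_{j>m(\theta)/2}m(\theta)\min(1,\lambda_j/\theta).\tag{2}$$

We always have $\epsilon^2m_*\le\theta_*$. If $\theta_*=1$, then $m_*=K$ and $\theta_*m_*/\epsilon^2\le H_2$. Otherwise $\theta_*=\epsilon^2m_*$, and (2) gives $m_*^2\le4\sum_j\min(j,\lambda_j/\epsilon^2)\le4H_2$. In both cases $\theta_*\le m_*$.

For the last claim, sum (2) over $\theta=2^i\theta_*$ and consider a fixed $j$. The levels $\theta\ge j\epsilon^2$ contribute at most

$$4j\sum_{i\ge0}\min(1,2^{-i}R_j)\le Cj\log(1+R_j).$$

For the levels $\theta<j\epsilon^2$, use $m(\theta)\le m_*\le\theta_*/\epsilon^2\le\theta/\epsilon^2$. Their contribution is at most $2\sum_{\theta<j\epsilon^2}\theta/\epsilon^2\le4j$. It is also at most $2m_*\lambda_j\sum_\theta1/\theta\le4\lambda_j/\epsilon^2$. Hence it is at most $4j\min(1,R_j)$. Summing over $j$ completes the proof. ∎

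Put $T=54\theta_*m_*$. By Lemma 9, $T\le54K^2$ and $T/\epsilon^2\le CH_2$.

**Lemma 10.** Steps 1 and 2 of HEFE use at most $C(KH_1+H_2L)$ pulls. With probability at least $1-\delta/4$, the matrix $S=A\Sigma A$ satisfies

$$S\succeq I,\qquad\operatorname{tr}S\le T,\qquad\|S\|^2\le54T.\tag{3}$$

*Proof.* Call a run of Refine *successful* if the estimates it computes meet their stated accuracies. Given the past, a call fails with probability at most $e^{-2K}$.

**Step 1: a successful call returns only valid matrices.** If the norm test passes, then $\|M^{-1/2}(\Sigma+\theta I)M^{-1/2}-I\|\le3/4$. Since $\theta'\ge\theta/2$, it follows that $M\preceq4(\Sigma+\theta I)\preceq8(\Sigma+\theta'I)$. The difference $M'-(\Sigma+\theta'I)$ lies between $-M/24$ and $M/24$. Hence

$$\tfrac23(\Sigma+\theta'I)\preceq M'\preceq\tfrac43(\Sigma+\theta'I),$$

so $M'$ is positive definite and valid at level $\theta'$.

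**Step 2: a successful call never rejects a valid matrix.** Validity gives

$$\operatorname{tr}(M^{-1}\Sigma)\le\tfrac32\operatorname{tr}\big((\Sigma+\theta I)^{-1}\Sigma\big)\le\tfrac32m(\theta),$$

so the trace test passes. The norm test passes because $1/2+1/24<2/3$.

**Step 3: cost.** At most one call per index reaches that index for the first time. There are at most $2\ell+1$ other calls, namely rejections and repeated pushes. By Lemmas 8 and 9, the number of pulls is at most

$$CK\sum_{i=0}^J(1+m(\theta_i)^2)+CK\ell(1+m_*^2)\le C(KH_1+H_2L).$$

**Step 4: correctness.** There are at most $J+4\ell+1$ calls. The probability that more than $\ell$ of them fail is at most

$$\binom{J+4\ell+1}{\ell}e^{-2K\ell}\le\big(e(2K+5)e^{-2K}\big)^\ell\le e^{-K\ell}\le\delta/4 .$$

Suppose that at most $\ell$ calls fail. Each rejection is either a failed call or removes an invalid matrix pushed by a failed call. Distinct rejections correspond to distinct failed calls, so the algorithm does not give up.

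At least $\ell+1$ of the final $2\ell+1$ entries are valid at level $\theta_*$. Any two valid entries are within a factor $3$ of each other. Thus the required $M$ exists, and it is within a factor $3$ of some valid entry. This gives

$$\tfrac16M\preceq\Sigma+\theta_*I\preceq\tfrac92M.$$

Since $\Sigma+\theta_*I\preceq2\theta_*\Sigma$, we obtain $S\succeq I$. We also obtain $\operatorname{tr}S\le54\theta_*m_*$ and $\|S\|\le54\theta_*$. Finally, use $\theta_*\le m_*$. ∎

### B.3 Analysis of the Two Funds

In this subsection we assume (3).

**Lemma 11.** Step 3 of HEFE can be carried out with $CT(K+L)/\alpha^2$ pulls and failure probability at most $\delta/4$.

*Proof.* Draw a Haar-distributed orthonormal basis $o_1,\dots,o_K$. Query each $Ao_i$ once, with outcome $Y_i$, and form $\sum_iY_io_i$. Given the basis, this vector has mean $A\mu$. Its covariance is therefore

$$\Omega=\mathbb E\sum_i(o_i^\top So_i)o_io_i^\top=\frac{(\operatorname{tr}S)I+2S}{K+2}\preceq\frac{3T}KI.$$

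We use the following theorem of Lugosi and Mendelson (2019). From $N\ge C\log(2/\beta)$ i.i.d. vectors with covariance $\Omega$, one can estimate the mean with squared Euclidean error at most $C(\operatorname{tr}\Omega+\|\Omega\|\log(2/\beta))/N$, with probability at least $1-\beta$.

With $N=\lceil CT(K+L)/(K\alpha^2)\rceil$ independent repetitions, we obtain $\hat\mu$ with $\|A(\hat\mu-\mu)\|\le\alpha$. Since $S\succeq I$, this gives $|(\hat\mu-\mu)^\top v|\le\alpha\|A^{-1}v\|\le\alpha\sigma(v)$. ∎

**Lemma 12.** Let $\mathcal A$ be a known affine subspace not containing $0$, and let $0<\alpha\le1$. With $CT(K+L)/\alpha^2$ pulls, one can minimize $w^\top Sw$ over $\mathcal A$ within a factor $1+\alpha$, with failure probability at most $\delta/4$.

*Proof.* Put $\Theta=3\sqrt{54T}$. For $0\le\nu\le2\Theta/3$, let $f_\nu(w)=w^\top(S+\nu I)w$. The eigenvalues of $S+\nu I$ lie in $[1+\nu,\Theta]$.

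**Step 1: descent from a warm start.** Write $f=f_\nu$, with minimum $f^*$ attained at $w^*\in\mathcal A$. Suppose that we have $w_0\in\mathcal A$ with $f(w_0)\le4f^*$, and fix a failure probability $\beta$. A median of means gives $F\in[f(w_0),2f(w_0)]$ with probability at least $1-\beta/2$. (If it returns $0$, use $F=1$.) On this event, $f^*\le F\le8f^*$.

For a small constant $c_0$, and then a large constant $C_0$, put

$$x=C_0\Big(K+\log\frac1{\alpha\beta}\Big),\qquad \eta=\frac{c_0\alpha}{xT},\qquad N=\Big\lceil\frac{\log(4/\alpha)}{\eta(1+\nu)}\Big\rceil,$$

$$r=\sqrt{F/T},\qquad h=30q^2\sqrt{FT},\qquad \tau=\frac h{\sqrt{x\eta\Theta}}.$$

Then $\eta\Theta\le1$. Let $\Pi$ be the orthogonal projector onto the direction space of $\mathcal A$. With independent $u_t\sim N(0,I)$, iterate

$$\xi_t=\frac{Z_S(w_t+ru_t)}{2r},\qquad w_{t+1}=w_t-\eta\Pi\big(\min(\xi_t,\tau)u_t+\nu w_t\big).$$

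The conditional mean of $\xi_tu_t$ is $Sw_t$. In the notation of Lemma 7, $\zeta_t\le2q^2(f(w_t)+r^2u_t^\top Su_t)/r$. So the moment hypothesis of that lemma holds with this $h$ whenever $f(w_t)\le4F$.

Put $P=\Pi(S+\nu I)\Pi$ and $e_t=\min(\xi_t,\tau)u_t-Sw_t$. Since $\Pi(S+\nu I)w^*=0$, we have $f(w_t)-f^*=\|P^{1/2}(w_t-w^*)\|^2$ and

$$P^{1/2}(w_t-w^*)=(I-\eta P)^tP^{1/2}(w_0-w^*)-\eta\sum_{s<t}P^{1/2}(I-\eta P)^{t-1-s}e_s.\tag{4}$$

Let $E_t$ be the last term of (4) with each $e_s$ multiplied by the predictable indicator of $f(w_s)\le4F$. For a unit vector $v$, put $a_s=\eta\|P^{1/2}(I-\eta P)^{t-1-s}v\|$. Summing a geometric series on each eigenspace gives $\sum_sa_s^2\le\eta$. Also $\max_sa_s\le\eta\sqrt\Theta$ and $\sum_sa_s\le\sqrt{N\eta}$.

Apply Lemma 7 for all $t\le N$ and all $v$ in the net. Since $N\le CxK^2/\alpha^2$, the total failure probability $2N5^Ke^{-x}$ is at most $\beta/2$. Otherwise,

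$$\max_{t\le N}\|E_t\|\le Ch\sqrt{x\eta}\,\big(1+\Theta\sqrt{x\eta\cdot N\eta}\big)\le\tfrac12\sqrt{\alpha f^*}.$$

The last inequality holds for small $c_0$, because $x\eta=c_0\alpha/T$, $N\eta\le2\log(4/\alpha)$ and $\Theta^2=486T$.

By induction using (4), all $t\le N$ satisfy

$$\sqrt{f(w_t)-f^*}\le e^{-\eta(1+\nu)t}\sqrt{f(w_0)-f^*}+\tfrac12\sqrt{\alpha f^*}\le\tfrac32\sqrt F.$$

Indeed, this bound implies $f(w_t)\le4F$, so the next indicator equals one. At $t=N$ we use $f(w_0)-f^*\le3f^*$ and obtain $f(w_N)\le(1+\alpha)f^*$. The number of pulls is at most

$$\frac{CT\,(K+\log(1/\beta))}{(1+\nu)\,\alpha^2}.$$

**Step 2: obtaining a warm start.** Let $\nu_0$ be the least power of two that is at least $\Theta/3$. Since $\|S\|\le\nu_0$, the point of $\mathcal A$ of least Euclidean norm minimizes $f_{\nu_0}$ within a factor $2$.

We have $f_{\nu/2}\le f_\nu\le2f_{\nu/2}$ and $f_0\le f_1\le2f_0$. So a factor-$2$ solution of one problem is a factor-$4$ solution of the next. Run Step 1 with $\alpha$ replaced by $1$ for $\nu=\nu_0/2,\nu_0/4,\dots,1$. Then run it with the given $\alpha$ for $\nu=0$.

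There are $O(\log K)$ runs, among which we divide the failure probability $\delta/4$ equally. Their costs form a geometric series. ∎

### B.4 A Limit on the Speed of Hedging

Fix an orthogonal matrix $O$ with first row $\mathbf 1^\top/\sqrt K$, and use $\sqrt K\,Ov$ as the coordinates of $v$. The first coordinate is $b=\mathbf 1^\top v$, which equals $1$ on $\mathcal W$. Multiplying all rewards by a known positive constant changes neither the information available nor the $\epsilon$-Pareto sets. So it suffices to check the eigenvalue constraints in these coordinates, up to a fixed factor.

**The hard instances.** Put $r=\lfloor K/6\rfloor$ and $k=K-1-3r\ge K/3$. Split the remaining coordinates into $x_1,\dots,x_r\in\mathbb R^3$ and $y\in\mathbb R^k$. Rewards are Gaussian with mean $\vartheta^\top y$ and variance

$$f=b^2+\|y\|^2+\sum_{j=1}^rd_j\|x_j-G_jy\|^2,\qquad d_j=\lambda_{3j}/2 .$$

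Thus the position $y$ earns the return, and $x_j=G_jy$ is its unknown hedge.

The matrices $G_j\in\mathbb R^{3\times k}$ have independent $N(0,1/(400K))$ entries. Independently, $\vartheta\sim N(0,I_k/p)$ with $p=k/(100\epsilon^2)$.

Let $G$ be the matrix obtained by stacking the $G_j$. An $a\times a'$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt{a'}+s$ with probability at least $1-e^{-s^2/2}$ (Davidson and Szarek, 2001). Hence $\|G\|\le0.15$ with probability at least $1-e^{-K/2}$.

On this event, the map $(b,x,y)\mapsto(b,x-Gy,y)$ and its inverse have norm at most $2^{1/4}$. The $i$-th eigenvalue of $\sqrt2f$ then lies between $1$ and twice the $i$-th largest weight in $f$, and hence in $[1,\lambda_i]$. So the rescaled instance belongs to $\mathcal M$.

For a forecaster making $n$ pulls, let $y_t$ and $f_t$ be the values of $y$ and $f$ at the $t$-th pull, and put

$$V=\sum_{t=1}^n\frac{y_ty_t^\top}{f_t}.$$

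This is the precision accumulated about $\vartheta$ when $G$ is revealed afterwards. Define $\omega_j=d_j/(400K)$ and $g_j=\sum_{i\le j}3/\omega_i$. Then $g_j\le2400Kj/\lambda_{3j}$.

**Lemma 13.** Every adaptive forecaster satisfies

$$\sum_{j=1}^rj\,\mathbb E\log\det(I+V/g_j)\le24n .$$

*Proof.* Put $U_j=\sqrt{d_j}\,G_j$, whose entries have variance $\omega_j$, and $z_j=U_jy-\sqrt{d_j}\,x_j$. On $\mathcal W$ we have $f=1+\|y\|^2+\sum_j\|z_j\|^2$.

Let $\mathcal F_t$ be generated by $\vartheta$, the forecaster's random seed and the first $t$ rewards. Write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$, and $\pi_t$ for the conditional density of $(U_1,\dots,U_r)$. Since $f\ge1$, this density is a Gaussian density times a bounded, smooth, positive function with bounded logarithmic gradient. This justifies the integrations by parts below.

Let $\nabla_j$ denote the $3\times k$ gradient in $U_j$, and define the $k\times k$ matrices

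$$\Lambda_{j,t}=\mathbb E_t\big[(\nabla_j\log\pi_t)^\top\nabla_j\log\pi_t\big],\qquad\Gamma_{j,t}=\sum_{i\le j}\Lambda_{i,t},\qquad D_t=\mathbb E_{t-1}[1/f_t]\,y_ty_t^\top .$$

Initially $\Lambda_{j,0}=(3/\omega_j)I$ and $\Gamma_{j,0}=g_jI$. The matrix $D_t$ is $\mathcal F_{t-1}$-measurable and satisfies $D_t\preceq I$.

**Step 1: a Cramér–Rao bound.** Integration by parts gives $\mathbb E_t[U_j^\top\nabla_j\log\pi_t]=-3I$. Put $Q_{j,t}=\mathbb E_t[U_j^\top U_j]/(3\omega_j)$, so that $\mathbb EQ_{j,t}=I$. The matrix Cauchy–Schwarz inequality gives $\omega_j\Lambda_{j,t}/3\succeq Q_{j,t}^{-1}\succ0$. Hence

$$\mathbb E\log\det(\omega_j\Lambda_{j,t}/3)\ge\mathbb E[k-\operatorname{tr}Q_{j,t}]=0.$$

The matrix $\Gamma_{j,t}/g_j$ is a convex combination of the matrices $\omega_i\Lambda_{i,t}/3$ with $i\le j$. By concavity of $\log\det$,

$$\mathbb E\log\det(\Gamma_{j,t}/g_j)\ge0.\tag{5}$$

**Step 2: the information in one pull.** By Bayes' rule,

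$$\nabla_j\log\pi_t=\nabla_j\log\pi_{t-1}+(\chi_t^2-1)\,z_jy_t^\top/f_t,$$

where $\chi_t$ is the standardized reward. Given $G$ and $\mathcal F_{t-1}$, the variable $\chi_t^2-1$ has mean $0$ and variance $2$. The cross terms therefore vanish in expectation. Since $\sum_i\|z_i\|^2\le f_t$,

$$\mathbb E_{t-1}\Gamma_{j,t}=\Gamma_{j,t-1}+2\,\mathbb E_{t-1}\Big[\sum_{i\le j}\frac{\|z_i\|^2}{f_t^2}\Big]y_ty_t^\top\preceq\Gamma_{j,t-1}+2D_t.\tag{6}$$

**Step 3: an uncertain hedge leaves risk.** Fix a round $t$ with $y=y_t\ne0$. Put $a_j=\Lambda_{j,t-1}^{-1}y$, $s_j=a_j^\top y>0$ and $\gamma=\mathbb E_{t-1}[1/f_t]$.

As in the proof of Hardy's inequality in $\mathbb R^3$, consider the vector field $z_ja_j^\top/f_t$ in the variable $U_j$. Its divergence is

$$s_j\Big(\frac3{f_t}-\frac{2\|z_j\|^2}{f_t^2}\Big)\ge\frac{s_j}{f_t}.$$

Integrate by parts against $\pi_{t-1}$, apply Cauchy–Schwarz, and use $a_j^\top\Lambda_{j,t-1}a_j=s_j$. This gives

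$$s_j\gamma\le-\mathbb E_{t-1}\Big[\frac{z_j^\top(\nabla_j\log\pi_{t-1})a_j}{f_t}\Big]\le\Big(s_j\,\mathbb E_{t-1}\frac{\|z_j\|^2}{f_t^2}\Big)^{1/2}.$$

Squaring, dividing by $s_j$ and summing over $j$ yields $\gamma^2\sum_js_j\le\gamma$. Thus

$$\gamma\sum_{j=1}^rs_j\le1.\tag{7}$$

**Step 4: combining the scales.** For $\Gamma\succ0$, the quantity $1/(y^\top\Gamma^{-1}y)=\min_{a^\top y=1}a^\top\Gamma a$ is superadditive in $\Gamma$. Together with Cauchy–Schwarz, this gives

$$y^\top\Gamma_{j,t-1}^{-1}y\le\Big(\sum_{i\le j}\frac1{s_i}\Big)^{-1}\le\frac4{j^2(j+1)^2}\sum_{i\le j}i^2s_i .$$

Multiply by $j$ and sum, using $\frac2{j(j+1)^2}\le\frac1{j^2}-\frac1{(j+1)^2}$. The result is at most $2\sum_is_i$; this is the Hardy-type inequality for harmonic means (Knopp, 1928). By (7),

$$\sum_{j=1}^rj\operatorname{tr}(\Gamma_{j,t-1}^{-1}D_t)\le2.\tag{8}$$

This also holds trivially when $y_t=0$.

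**Step 5: the potential.** Put $B_{j,t}=g_jI+\sum_{s\le t}D_s$ and

$$\Psi_t=\sum_{j=1}^rj\log\det\frac{\Gamma_{j,t}+B_{j,t}}{2g_j}.$$

Then $\Psi_0=0$, and $\Psi_t$ is bounded below by a constant. Concavity of $\log\det$, (6) and (8) give

$$\mathbb E_{t-1}\Psi_t\le\Psi_{t-1}+3\sum_jj\operatorname{tr}\big((\Gamma_{j,t-1}+B_{j,t-1})^{-1}D_t\big)\le\Psi_{t-1}+6 .$$

Concavity also gives $2\Psi_n\ge\sum_jj\,[\log\det(\Gamma_{j,n}/g_j)+\log\det(B_{j,n}/g_j)]$. With (5), we conclude that

$$\sum_jj\,\mathbb E\log\det(B_{j,n}/g_j)\le12n.\tag{9}$$

**Step 6: from predicted to realized precision.** Since $B_{j,n}\succeq B_{j,t}\succeq g_jI$,

$$\log\det(g_jI+V)\le\log\det(B_{j,n}+V)\le\log\det B_{j,n}+\sum_t\frac{y_t^\top B_{j,t}^{-1}y_t}{f_t}.$$

The matrix $B_{j,t}$ is $\mathcal F_{t-1}$-measurable, so the last sum has expectation $\mathbb E\sum_t\operatorname{tr}(B_{j,t}^{-1}D_t)$. By concavity,

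$$\operatorname{tr}(B_{j,t}^{-1}D_t)\le\log\det B_{j,t}-\log\det B_{j,t-1}.$$

Hence $\mathbb E\log\det(I+V/g_j)\le2\,\mathbb E\log\det(B_{j,n}/g_j)$, and (9) completes the proof. ∎

### B.5 Lower Bounds

Consider a forecaster that errs with probability at most $\delta$ and satisfies $\mathbb E\tilde n\le n_0<\infty$ on every Gaussian member of $\mathcal M$.

**Proposition 14.** $n_0\ge cKH_1$.

*Proof.* Run the forecaster for exactly $n=\lceil8n_0\rceil$ rounds. Pad with arbitrary pulls if it stops early, and count it as wrong if it has not stopped. By Markov's inequality, it succeeds with probability at least $3/4$ on every Gaussian member of $\mathcal M$.

Draw an instance as in Section B.4. Let $\mathcal E$ be the event that $\|G\|\le0.15$, that $\|\vartheta\|\ge5\epsilon$, and that the output is $\epsilon$-Pareto. For $K_0$ large, $\mathbb P(\mathcal E)\ge1/2$.

Condition on $G$, the seed and the rewards. The likelihood is that of a Gaussian linear model in $\vartheta$. So the posterior of $\vartheta$ is Gaussian, with some mean $\bar\vartheta$ and covariance $(pI+V)^{-1}$.

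If the output contains a portfolio $w$ with $2\le\sigma(w)\le4$, fix one and put $\hat y=y_w/\sigma(w)$. Otherwise put $\hat y=0$. This choice does not involve $\vartheta$, and $\|\hat y\|\le1$. Lemma 6, in the coordinates $h=(z_1,\dots,z_r,y)$, shows that $\vartheta^\top\hat y\ge2.5\epsilon$ on $\mathcal E$.

By Markov's inequality, the conditional probability of $\mathcal E$ is at most

$$\frac{\|\bar\vartheta\|^2+1/p}{(2.5\epsilon)^2}=\frac{16}k\big(p\|\bar\vartheta\|^2+1\big).$$

For $k\ge64$ it follows that $p\,\mathbb E\|\bar\vartheta\|^2\ge k/64$. The law of total variance gives $\mathbb E\|\bar\vartheta\|^2=k/p-\mathbb E\operatorname{tr}(pI+V)^{-1}$. Writing $v_1,\dots,v_k$ for the eigenvalues of $V$, we obtain

$$\mathbb E\sum_{i=1}^k\frac{v_i}{v_i+p}\ge\frac k{64}.\tag{10}$$

Let $\psi(v)=v+\sum_{j\le r}j\log(1+v/g_j)$. This function is increasing and concave with $\psi(0)=0$. Hence $v/(v+p)\le\min(1,v/p)\le\psi(v)/\psi(p)$. Since $\operatorname{tr}V\le n$, Lemma 13 gives $\mathbb E\sum_i\psi(v_i)\le25n$. By (10), $n\ge ck\psi(p)$.

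Finally, $p/g_j\ge cR_{3j}$, and $R_j$ is nonincreasing in $j$. Therefore

$$\psi(p)\ge\frac{cK}{\epsilon^2}+c\sum_{j\le r}j\log(1+R_{3j})\ge\frac{cK}{\epsilon^2}+c\sum_{j=3}^Kj\log(1+R_j).$$

The terms $j=1,2$ of $H_1$ total at most $3\log(1+e^K/\epsilon^2)\le CK/\epsilon^2$. Thus $\psi(p)\ge cH_1$. ∎

**Proposition 15.** $n_0\ge cH_2L$.

*Proof.* Use coordinates $(b,y)$ with $y\in\mathbb R^{K-1}$, and put $u_i=\sqrt{\lambda_i}\,y_i$. The null instance is Gaussian with mean zero and variance $b^2+\|u\|^2$. Write $\mathbb E_0$ for expectation under it.

Fix an index set $\mathcal I$ of size $s\ge4$ and a number $\eta$ with $1/\min_{i\in\mathcal I}\lambda_i\le\eta\le1$. For a unit vector $e$ supported on $\mathcal I$, the alternative $e$ has

$$\text{mean }\ 5\epsilon\sqrt\eta\,e^\top u,\qquad\text{variance }\ b^2+\|u\|^2-(1-\eta)(e^\top u)^2 .$$

This variance lies between $b^2+\|y\|^2$ and the null variance, so the instance belongs to $\mathcal M$.

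Apply Lemma 6 with $h=(I-(1-\sqrt\eta)ee^\top)u$ and $\vartheta=\pm5\epsilon e$. It shows that no set is $\epsilon$-Pareto for both $e$ and $-e$.

Draw $e$ uniformly. The event that the output is wrong for $e$ has probability at least $1/2$ when the rewards come from the null. It has probability at most $\delta$ when they come from the alternative $e$. By data processing, the relative entropy from the null transcript to the alternative transcript, averaged over $e$, is at least $\frac12\log\frac1{4\delta}\ge L/6$.

For one pull, let $\pi_{\mathcal I}=\|u_{\mathcal I}\|^2/(1+\|u\|^2)$. Pulls with $u_{\mathcal I}=0$ carry no information. For the others, put $\beta=(e^\top u)^2/\|u_{\mathcal I}\|^2$. The ratio of the two variances is $\varsigma=1-(1-\eta)\pi_{\mathcal I}\beta\ge1-\beta$. Using $\log\varsigma\le\varsigma-1$, the relative entropy of the pull is

$$\frac12\Big(\frac1\varsigma-1+\log\varsigma\Big)+\frac{25\epsilon^2\eta\,\pi_{\mathcal I}\beta}{2\varsigma}\le\pi_{\mathcal I}\,\frac{(1-\eta)^2\beta^2+25\epsilon^2\eta\beta}{2(1-\beta)}.$$

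Under the null, $e$ is independent of the transcript. So $\beta$ has the $\mathrm{Beta}(\frac12,\frac{s-1}2)$ law, for which

$$\mathbb E\frac\beta{1-\beta}=\frac1{s-3},\qquad \mathbb E\frac{\beta^2}{1-\beta}=\frac3{s(s-3)}.$$

The chain rule for the stopped transcript now gives

$$\Big(\frac{(1-\eta)^2}{s^2}+\frac{\epsilon^2\eta}s\Big)\,\mathbb E_0\sum_{t\le\tilde n}\pi_{\mathcal I}(w_t)\ge cL.\tag{11}$$

Taking $\mathcal I=\{1,\dots,K-1\}$ and $\eta=1$ gives $n_0\ge cKL/\epsilon^2$.

Next take $\mathcal I=\{s+1,\dots,2s\}$ and $\eta=1/\lambda_{2s}$, for $s=4,8,16,\dots$ with $2s\le K-1$. These sets are disjoint, so their shares $\pi_{\mathcal I}$ sum to at most $1$ in every round. Solving (11) for the expectation and summing over $s$ gives

$$n_0\ge cL\sum_ss^2\min(1,R_{2s})\ge cL\sum_{j=8}^Kj\min(1,R_j).$$

The terms $j<8$ of $H_2$ total at most $28\le K/\epsilon^2$. Combining the two bounds proves the claim. ∎

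### B.6 Proofs for the Fixed-Confidence and Fixed-Budget Settings

*Proof of Theorem 3.* The lower bound follows from Propositions 14 and 15.

For the upper bound, apply Lemmas 10 and 11. Then apply Lemma 12 to the preimages under $A$ of the two affine subspaces in Step 4 of HEFE. All four guarantees hold with probability at least $1-\delta$, and Lemma 5 then shows that the output is $\epsilon$-Pareto. The sample sizes in Lemmas 11 and 12 are fixed in advance, so the total number of pulls is always at most

$$C(KH_1+H_2L)+CT(K+L)/\epsilon^2\le C(KH_1+H_2L).\qquad∎$$

*Proof of Theorem 2.* If $n\ge CKH_1$, run HEFE with $L=cn/H_2$. For $c$ small and then $C$ large, we have $\delta\le1/8$, and the algorithm respects the budget.

Conversely, a fixed-budget forecaster with error at most $\delta\le1/8$ is a fixed-confidence forecaster with $\tilde n\le n$. So Theorem 3 gives $n\ge c(KH_1+H_2\log(1/\delta))$. This implies both lower bounds. ∎

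*Proof of Corollary 4.* (a) The pulls are independent of $G$. We may therefore apply (7) under the prior to each pull, with $s_j=\omega_j\|y_t\|^2/3$. This gives

$$\mathbb E\operatorname{tr}V\le\frac{3n}{\sum_{j\le r}\omega_j}\le\frac{CnK}{\sum_{j\ge3}\lambda_j}.$$

On the other hand, (10) requires $\mathbb E\operatorname{tr}V\ge pk/64\ge cK^2/\epsilon^2$.

(b) Use the construction of Section B.4 with the constant profile $\kappa/(25K)$, but multiply the coordinates $(x,y)$ by $5\sqrt K$. This multiplies each eigenvalue by a factor in $[1,25K]$, so the instances with $\|G\|\le0.15$ belong to $\mathcal M$.

On these instances, a portfolio with $f\le16$ has $\|(x,y)\|\le4\cdot2^{1/4}<5$. Hence $\|w-\mathbf 1/K\|\le1/K$, and the portfolio is long-only. The proof of Lemma 6 involves only such portfolios, so the proof of Proposition 14 applies unchanged. It gives

$$n^*(\delta)\ge cK^3\log\Big(1+\frac{\kappa}{25K^2\epsilon^2}\Big)\ge cK^3\log\kappa.\qquad∎$$
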